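# Optimal principal component scores for every loading vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions, principal component scores can be accurate even when the estimated direction is not. We determine how accurate they can be made by any method. In the one-component model with white Gaussian noise, we attach an explicit number $J$ to each loading vector. Up to an arbitrarily small relative change in signal strength, the scores are recoverable if and only if $J/n\to\infty$, and the smallest attainable squared error is then $(n-1)/J$. The bounds hold for every sample size $n\ge2$, every dimension and every individual loading vector, with no logarithmic loss. The lower bound applies to an oracle that knows the loadings up to their order. The upper bound is attained without knowledge of the loadings, by a nonlinear form of the bias adjustment of Jung (2022).

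## 1 Introduction

In many applications of principal component analysis (PCA), the scores are the final product. They are plotted, clustered and passed to regression or classification rules. Jung (2022) gave a justification of this practice when the sample size $n$ is fixed, the dimension $d$ diverges and the leading variances are of order $d$. Up to a common rotation, the sample scores are the true scores multiplied by a factor $\rho$, the prediction scores are the true scores divided by $\rho$, and $\rho$ can be estimated.

This leaves open whether the adjusted scores are the best available, and how weak a component may be before its scores are lost. Neither answer can be read from the eigenvalues. As an example, take three loading vectors of the same length: one resembles a centered normal sample, one is constant, and one has a single nonzero entry. Standard PCA performs identically on all three. With $n$ fixed, it needs a spike of order larger than $d^{1/2}$. Yet averaging the variables recovers the scores in the second case for any diverging spike, and picking the largest variable does so in the third case for a spike of order $\log d$.

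In Section 2 we answer both questions for all loading vectors at once. Let $\mu$ be the loading vector scaled by the signal strength, and let $\mathcal R$ be the expected value of one minus the squared correlation between estimated and true scores. For an explicit functional $J$ and every $\epsilon>0$, the best possible $\mathcal R$ satisfies
$$
\frac{n-1}{J((1+\epsilon)\mu)+Kn}\ \le\ \mathcal R\ \le\ \frac{n-1}{J((1-\epsilon)\mu)} .
$$
The upper bound holds as soon as its denominator exceeds $Kn$, and $K$ depends only on $\epsilon$. One consequence is that the standard scores are efficient only for Gaussian-shaped loadings, and that their largest loss of efficiency is exactly $\rho^2$. In Section 3 we construct the estimator.

There are several related lines of work. The standard scores were studied by Lee et al. (2010), Hellton and Thoresen (2017) and Jung (2022). Bernstein et al. (2026) decompose the error of the standard directions for fixed $n$, and Seong et al. (2026) improve the directions by James–Stein shrinkage. Optimal rates are known in the worst case over loadings of a given length (Cai and Zhang, 2018), and rates or phase diagrams are known for particular sparse models (Yang et al., 2016; Jin et al., 2017). Sharp risk formulas are available when $n,d\to\infty$ and the loadings have a limiting distribution (Zhong et al., 2022) or a known prior (Montanari and Wu, 2024).

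For fixed $n$, the closest results concern the errors-in-variables model, which is the case $n=2$. Bickel and Ritov (1987) and van der Vaart (1996) obtained efficient estimators under a fixed mixing distribution, and Pfanzagl (1993) and Strasser (1996) studied nonrandom nuisance parameters. These works largely anticipate our Corollary 2. To our knowledge, the new contribution is a single sharp bound that holds uniformly in $(n,d,\mu)$, down to the boundary of recoverability. It rests on a bound for the compound decision problem of Robbins (1951). Earlier bounds for that problem involve powers of $\log d$ or the range of the means (Jiang and Zhang, 2009; Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024). A small change of signal strength removes both.

## 2 Attainable accuracy of principal component scores

### 2.1 Model and assumptions

Let $\mathcal X=[X_1,\ldots,X_n]$ be a $d\times n$ data matrix, with $n\ge2$. We assume the following.

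- **(A1)** $X_j=\lambda^{1/2}z_ju+e_j$, where $\|u\|=1$ and $z=(z_1,\ldots,z_n)^T\neq0$.
- **(A2)** The $e_j$ are independent $N(0,I_d)$ vectors, independent of $z$.

Nothing is assumed about $u$, $\lambda$ or the distribution of the scores $z_j$. We condition on $z$ and write
$$
\mathcal X=\mu\theta^T+E,\qquad \mu=\lambda^{1/2}\|z\|u,\qquad \theta=z/\|z\|.
$$
A new observation is $X_*=\theta_*\mu+e_*$, with $\theta_*=z_*/\|z\|$. The risk of an estimated score vector $\hat w\in\mathbb R^n$ is
$$
\mathcal R(\hat w,\mu)=\sup_{\|\theta\|=1}\mathbb E\sin^2\angle(\hat w,\theta).
$$
Our target is the latent score $z_j$. The true score in Jung (2022) is $u^TX_j$, which is $\lambda^{1/2}z_j$ plus a standard normal variable. The two targets give the same notion of consistency when $\|\mu\|^2/n\to\infty$.

An estimator, possibly randomized, is *invariant* if its distribution given the data is unchanged when the rows of $\mathcal X$ are permuted. Standard, sparse and empirical Bayes PCA are invariant. So is an oracle procedure built from the unordered entries of $\mu$.

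### 2.2 The information in a loading vector

Throughout, $\phi$ is the standard normal density, $N\sim N(0,1)$, $Z\sim N(0,I_d)$, and $A$ is uniform on $\{1,\ldots,d\}$ and independent of $N$. The variable $\mu_A+N$ has density $p_\mu(y)=d^{-1}\sum_i\phi(y-\mu_i)$. Define
$$
J(\mu)=d\,\mathbb E\big[\{\mathbb E(\mu_A\mid \mu_A+N)\}^2\big]
=\int\frac{\{\sum_i\mu_i\phi(y-\mu_i)\}^2}{\sum_i\phi(y-\mu_i)}\,dy .
$$
This is the part of $\|\mu\|^2$ recovered by the best coordinatewise denoiser of $\mu+Z$. Clearly $J(-\mu)=J(\mu)\le\|\mu\|^2$. Since added noise cannot improve a posterior mean,
$$
t\mapsto J(t\mu)/t^2\ \text{ is nondecreasing on }(0,\infty). \tag{1}
$$

### 2.3 Main results

In the three theorems, $\epsilon\in(0,1/2)$ and $K$ is a sufficiently large constant depending only on $\epsilon$.

**Theorem 1.** *Assume (A1) and (A2). For all $n$, $d$ and $\mu$, every invariant estimator, even one that depends on $\mu$, satisfies*
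$$
\mathcal R(\hat w,\mu)\ge\frac{n-1}{J((1+\epsilon)\mu)+Kn}.
$$
*The bound also holds for the risk averaged over uniformly distributed $\theta$.*

**Theorem 2.** *Assume (A1) and (A2). There is an invariant procedure, depending only on $(\epsilon,n,d)$, whose sample scores $\tilde w$ and prediction score $\tilde w_*$ have the following properties whenever $J_\epsilon:=J((1-\epsilon)\mu)\ge Kn$.*

*(i) $\mathcal R(\tilde w,\mu)\le(n-1)/J_\epsilon$.*

*(ii) There is a random factor $a$, with $\mathbb P(a^2\ge J_\epsilon)\ge1-1/J_\epsilon$, such that $\mathbb E\|\tilde w-a\theta\|^2\le Kn$. Given the training data and the randomization, $\tilde w_*$ is normal with mean $a\theta_*$ and variance at most one.*

The same factor $a$ multiplies the sample and prediction scores, so they need no further rescaling. In high dimensions the noise level need not be known.

**Theorem 3.** *Suppose that $\mathcal X=\sigma(\mu\theta^T+E)$, with $\sigma>0$ unknown. There is an invariant procedure that satisfies Theorem 2(i) whenever $J_\epsilon\ge Kn$, $d\ge Kn$ and $\|\mu\|\le d$.*

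**Corollary 1.** *Assume (A1) and (A2).*

*(i) Along any sequence $(n,d,\mu)$, the risk can be made to vanish if $J((1-\epsilon)\mu)/n\to\infty$ for some $\epsilon$. No invariant estimator has vanishing risk if $J((1+\epsilon)\mu)/n$ is bounded for some $\epsilon$.*

*(ii) For each $\epsilon$ there are a procedure $\tilde w$ and a number $R_0>0$ such that, for all $n,d,\mu$ and every invariant $\hat w$ with $\mathcal R(\hat w,\mu)\le R_0$,*
$$
\mathcal R(\tilde w,(1+\epsilon)\mu)\le\mathcal R(\hat w,\mu).
$$

*Remark 1.* The functional $J$ also governs the direction. Our procedure has $a=b^T\mu$ for a computed vector $b$ with $\|b\|\le1$. Under the condition of Theorem 2, the absolute cosine between $b$ and $u$ is therefore at least $J_\epsilon^{1/2}/\|\mu\|$ with high probability. Conversely, for unit vectors $\hat u$ and $\hat\theta$, the first equivariant under row permutations and the second invariant,
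$$
\mathbb E(\hat u^Tu)(\hat\theta^T\theta)\le\{J((1+\epsilon)\mu)+K\}^{1/2}/\|\mu\|;
$$
see Section S2.

The proofs rely on one lemma. Let $0<r<1$ and $s=(1-r^2)^{1/2}$. For $t,\nu\in\mathbb R^d$, define two elements of $L^2(0,1)$:
$$
Q_r(t)=d^{1/2}\times\text{quantile function of }rt_A+sN,\qquad
q(\nu)=d^{1/2}\times\text{quantile function of }\nu_A+N .
$$
Thus $Q_r(\mu+Z)$ is a kernel estimate of $q(r\mu)$. Let $\|t\|_{(k)}$ be the Euclidean norm of the $k$ entries of $t$ that are largest in absolute value, and put
$$
H(t)=\max_{1\le k\le d}\Big[\|t\|_{(k)}-k^{1/2}\big\{(2\log(d/k))^{1/2}+2\big\}\Big]_+ .
$$
This function is even, convex and 1-Lipschitz. It measures the excess of $t$ over thresholds of the type used by Abramovich et al. (2006). Write $P_\nu$ for the law of a uniformly random permutation of $\nu+Z$, and $D$ for relative entropy.

**Lemma 1.** *We have $\mathbb EH(Z)\le2$ and $H(\mu)^2\le J(\mu)$. For every $r\in(0,1)$ and $\eta>0$ there is $C=C(r,\eta)$ such that, for all $d$ and $\mu$,*
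$$
\mathbb E\|Q_r(\mu+Z)-q(r\mu)\|^2+D(P_{r\mu}\,\|\,p_{r\mu}^{\otimes d})\le C+\eta H(\mu)^2 .
$$

The first term is the cost of not knowing the distribution of the loadings. The second measures the oracle's advantage from knowing the exact list of loadings. Both are bounded by a constant plus an arbitrarily small fraction of $J$. All proofs are in the supplementary material.

### 2.4 Inefficiency of the standard scores

Consider first the regime of Jung (2022). For a distribution $G$, let $\mathrm{mmse}(G)=\mathbb E\,\mathrm{Var}(\nu\mid\nu+N)$ with $\nu\sim G$.

**Corollary 2.** *Let $n$ be fixed and $d\to\infty$. Suppose that $\|\mu\|^2/d\to\beta\in(0,\infty)$ and that the empirical distribution of $\mu$ converges weakly to $G$. Put $\rho^2=1+1/\beta$. The smallest limit of $d\,\mathcal R$ among invariant estimators is*
$$
\frac{n-1}{\beta-\mathrm{mmse}(G)},
$$
*and it is attained without knowledge of $\beta$ or $G$. For the standard scores $\hat w$, the limit distribution of $d\sin^2\angle(\hat w,\theta)$ has mean $(n-1)\rho^2/\beta$. The ratio of this mean to the optimal limit lies in $[1,\rho^2]$. It equals $1$ exactly when $G=N(0,\beta)$, and $\rho^2$ exactly when $G$ is a point mass.*

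Here $\rho$ is Jung's bias-adjustment factor. For weak components the gain over the standard scores is unbounded.

**Corollary 3.** *Let $\mu$ have $\lfloor d^{1-\gamma}\rfloor$ entries equal to $(2h\log d)^{1/2}$ and all others zero, where $1/2<\gamma<1$ and $h>0$. Let $n=d^{\alpha+o(1)}$ with $\alpha\ge0$, and set*
$$
\omega=\begin{cases}1-2\gamma+2h,& h\le\gamma/3,\\ 1-(\gamma+h)^2/(4h),&\gamma/3<h\le\gamma,\\ 1-\gamma,&h>\gamma.\end{cases}
$$
*If $\omega>\alpha$, the optimal risk is $d^{\alpha-\omega+o(1)}$. If $\omega<\alpha$, no invariant estimator is consistent.*

For fixed $n$, the curve $\omega=0$ is the detection boundary of Ingster (1997) and Donoho and Jin (2004). Above it, two observations suffice for consistent scores, although the spike is far below the level $d^{1/2}$ that standard PCA needs.

## 3 Bias-adjusted scores

Set $r=(1-\epsilon)^{1/9}$, and let $\delta\in(0,s)$ be a small constant depending only on $\epsilon$. Let $\Pi$ be the projection of $L^2(0,1)$ onto the cone of nondecreasing functions. The procedure has three steps.

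**Step 1: a pilot score vector.** Define the projection pursuit index (cf. Huber, 1985)
$$
V(t)=\|\Pi\{Q_r(t)-q(0)\}\|+(1-r)H(t).
$$
Fix a $\delta/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^n$ with $|\mathcal N|\le(5/\delta)^n$. Draw $\bar v$ from $\mathcal N$ with probabilities
$$
\pi_v\propto\exp\{\delta(n-1)^{1/2}V(\mathcal Xv)\}.
$$

**Step 2: estimated loadings.** For $t\in\mathbb R^d$, let $\psi_t$ be $\Pi\{Q_r(t)-Q_{r^2}(t)\}$ scaled to unit norm, or zero if this projection vanishes. Let $b_0(t)$ be the subgradient of smallest norm, at $x=t$, of
$$
x\mapsto\langle\psi_t,Q_r(x)\rangle+(1-r)H(x).
$$
This function is convex and 1-Lipschitz, so $\|b_0\|\le1$. With an independent $Z'\sim N(0,I_d)$, put $b(t)=\mathbb E\,b_0(rt+sZ')$.

The idea is that, when the signal is slightly weakened, each quantile moves in proportion to the posterior mean of the loading at that quantile. The function $\psi_t$ estimates this movement.

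**Step 3: adjusted scores.** With $T=\mathcal X\bar v$, set
$$
\tilde w=\mathcal X^Tb(T)-\{\operatorname{div}b(T)\}\,\bar v,\qquad \tilde w_*=X_*^Tb(T). \tag{2}
$$

The divergence in (2) is the general form of the scaling bias. If $b(t)=t$ and $\bar v$ is the leading eigenvector of $\mathcal X^T\mathcal X$, with eigenvalue $\ell$, then (2) multiplies the sample scores by $1-d/\ell$. This is Jung's factor $\rho^{-2}$, estimated at unit noise variance.

The correction comes from Stein (1981), and is used in the same way in non-Gaussian component analysis (Blanchard et al., 2006). Step 1 is the exponential mechanism of McSherry and Talwar (2007). As in Dwork et al. (2015), randomized selection permits reuse of the data.

**Lemma 2.** *There is $C=C(r)$ such that the following hold for every $\nu\in\mathbb R^d$.*

*(i) For some $C$-Lipschitz function $\Xi$ with $\mathbb E\,\Xi(Z)\ge-C$,*
$$
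b_0(\nu+x)^T\nu\ge J(r^2\nu)^{1/2}+\Xi(x)\qquad\text{for all }x\in\mathbb R^d .
$$

*(ii) $V$ is even, convex and 1-Lipschitz, $\mathbb EV(Z)\le C$, and $\mathbb EV(\nu+Z)\ge\frac12(1-r)J(r^2\nu)^{1/2}-C$.*

**Lemma 3.** *For a nonrandom unit vector $v$ in place of $\bar v$, the sample scores in (2) equal*
$$
a_v\theta+\xi_v+S_vv,\qquad a_v=b(\mathcal Xv)^T\mu,\qquad \xi_v=(I-vv^T)E^Tb(\mathcal Xv).
$$
*Given $Ev$, the vector $\xi_v$ is $N\{0,\|b(\mathcal Xv)\|^2(I-vv^T)\}$. The scalar $S_v$ satisfies $\mathbb E\exp(s^2S_v^2/4)\le2^{1/2}$.*

This decomposition is exact. Only the fraction $\sin\angle(v,\theta)$ of its last term is orthogonal to $\theta$, so a pilot with a small constant error already gives the sharp constant.

## 4 Discussion

We have shown that one number determines both when the scores of a component can be recovered and how accurately. Not knowing the distribution of the loadings costs an arbitrarily small fraction of the signal.

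With two components, no procedure matches the oracle for all loadings. Fix $n\ge3$. Let the first scaled loading vector be $(d,2d,\ldots,d^2)$, and let the second have independent random entries $\pm d^{-1/3}$. The row norms reveal the order of the variables, so an invariant oracle recovers the second scores by regression. A procedure that does not know the signs has Fisher information of order $d\cdot d^{-4/3}\to0$ about those scores. A multi-component theorem must therefore restrict the loadings, and we have not proved one.

Our noise assumption is narrower than that of Jung (2022), who allows dependent and non-Gaussian noise. The constant $K$ is large, and we do not determine the exact risk when $J$ is of order $n$. The net has $e^{O(n)}$ points, a number polynomial in $d$ when $n=O(\log d)$. For large $n$, the hardness results for sparse PCA (Berthet and Rigollet, 2013) suggest that no polynomial-time method attains the bound for every $\mu$.

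## Supplementary Materials

We use the following standard facts. Here $W_2$ is the quadratic Wasserstein distance, which on the line is the $L^2$ distance between quantile functions.

- **Concentration.** If $f$ is 1-Lipschitz, then $\mathbb P\{f(Z)-\mathbb Ef(Z)>x\}\le e^{-x^2/2}$.
- **Transport and log-Sobolev inequalities** (Talagrand, 1996; Gross, 1975). For $\Phi=N(\nu,I)$, we have $W_2^2(P,\Phi)\le2D(P\|\Phi)\le\int\|\nabla\log(dP/d\Phi)\|^2dP$.
- **The I–MMSE identity** (Guo et al., 2005). For a bounded random vector $M$ and $Y_\gamma=\gamma^{1/2}M+Z$, the derivative of $D\{\mathrm{law}(Y_\gamma)\|N(0,I)\}$ in $\gamma$ is $\frac12\mathbb E\|\mathbb E(M\mid Y_\gamma)\|^2$. This derivative is nondecreasing.
- **Gebelein's inequality.** If $(S,Y)$ is bivariate normal with correlation $r$, then $\mathrm{Var}\,\mathbb E\{f(Y)\mid S\}\le r^2\,\mathrm{Var}f(Y)$.

### S1 Proof of Lemma 1

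*The function $H$.* Put $\tau=\{2\log(d/k)\}^{1/2}$. Then $\mathbb E(|N|-\tau)_+^2\le e^{-\tau^2/2}=k/d$. Using $|x|\le\tau+(|x|-\tau)_+$, we obtain
$$
\mathbb E\|Z\|_{(k)}\le k^{1/2}(\tau+1),\qquad (d\,\mathbb EN^21_B)^{1/2}\le k^{1/2}(\tau+1)
$$
for every event $B$ of probability $k/d$. The first bound and concentration give
$$
\mathbb EH(Z)\le\sum_{k\ge1}\int_0^\infty e^{-(x+\sqrt k)^2/2}dx\le(\pi/2)^{1/2}\sum_{k\ge1}e^{-k/2}<2 .
$$
Now couple $\mu_A+N$ optimally with a standard normal variable, and let $B$ be the event that $A$ indexes one of the $k$ largest $|\mu_i|$. The second bound gives
$$
\|\mu\|_{(k)}\le\{d\,\mathbb E(\mu_A+N)^21_B\}^{1/2}\le d^{1/2}W_2(p_\mu,\phi)+k^{1/2}(\tau+1).
$$
The derivative of $\log(p_\mu/\phi)$ is the posterior mean of $\mu_A$, so $dW_2^2(p_\mu,\phi)\le J(\mu)$. Hence $H(\mu)^2\le J(\mu)$.

*Reduction to one entropy.* Given $T=\mu+Z$, let $\hat P$ be the law of a random permutation of $rT+sZ'$. Since $\mathbb E\hat P=P_{r\mu}$,
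$$
\Gamma(\mu):=\mathbb ED(\hat P\|p_{r\mu}^{\otimes d})=\mathbb ED(\hat P\|P_{r\mu})+D(P_{r\mu}\|p_{r\mu}^{\otimes d}). \tag{S1}
$$
The density $L=d\hat P/dP_{r\mu}$ is a symmetric function. Thus $L\cdot N(r\mu,I)$ is a probability measure, its symmetrization is $\hat P$, and its entropy relative to $N(r\mu,I)$ is $D(\hat P\|P_{r\mu})$. Apply the transport inequality to this measure, and select a uniformly random coordinate of the coupling. This gives
$$
\|Q_r(T)-q(r\mu)\|^2\le2D(\hat P\|P_{r\mu}).
$$
As $\eta$ is arbitrary, it suffices to prove $\Gamma(\mu)\le C+\eta H(\mu)^2$. Below, $c$ and $C$ depend only on $(r,\eta)$.

*Removing the largest entries.* For any vector $\mu'$ of length $k$,
$$
\Gamma(\mu')\le C_1k,\qquad C_1=1+\log(1/s). \tag{S2}
$$
Indeed, by data processing the first term in (S1) is at most $\mathbb ED\{N(rT,s^2I)\|N(r\mu',I)\}=k\log(1/s)$. The second is at most $k$, because $P_{r\mu'}\le(k^k/k!)\,p_{r\mu'}^{\otimes k}$.

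If $\mu=(\mu',\mu'')$ with $\mu'$ of length $k$, then
$$
\Gamma(\mu)\le\Gamma(\mu')+\Gamma(\mu'')+k. \tag{S3}
$$
To see this, note that $p_{r\mu}^{\otimes d}$ dominates the symmetrization of $p_{r\mu'}^{\otimes k}\otimes p_{r\mu''}^{\otimes(d-k)}$ multiplied by $\binom dk(k/d)^k(1-k/d)^{d-k}\ge e^{-k}$. Then apply data processing.

Let $\eta_1=\eta/(2C_1+2)$ and $k=\lfloor\eta_1H(\mu)^2\rfloor$. If $k\ge d/2$, then (S2) applied to $\mu$ finishes the proof. Otherwise, let $\mu'$ consist of the $k$ entries largest in absolute value. By (S2) and (S3), it remains to show $\Gamma(\mu'')\le C$.

For $j>k$, the definition of $H$ bounds the $j$th largest $|\mu_i|$ by $\{2\log(d/j)\}^{1/2}+2+\eta_1^{-1/2}$. Let $\nu$ be a uniformly chosen entry of $r\mu''$. It follows that
$$
\mathbb E\,e^{\nu^2/(2r)}\le\frac Cd\sum_{j=1}^d(d/j)^{\sqrt r}\le C. \tag{S4}
$$

*A posterior bound.* Let $S=\nu+rN_1$ and $Y=S+sN_2$, with independent standard normal $N_1,N_2$, and let $p$ be the density of $Y$. By (S4), $\mathbb P(|\nu|\le C)\ge1/2$, so $p(y)\ge c\,e^{-y^2/2-C|y|}$. Choose $\gamma\in(0,1)$ with $(1-\gamma)^2>r$. Then
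$$
\mathbb P(|\nu-y|\le\gamma|y|\mid Y=y)\le\frac{\mathbb P\{|\nu|\ge(1-\gamma)|y|\}}{p(y)}\le Ce^{-cy^2}.
$$
For each fixed $t>0$, with constants depending also on $t$, we therefore have
$$
\mathbb E\{e^{-t(y-\nu)^2}\mid Y=y\}\le Ce^{-cy^2}. \tag{S5}
$$
The role of a sub-Gaussian constant smaller than the noise level in such bounds is known from Block et al. (2022).

*Trace and spectral gap.* Let $\phi_s$ be the $N(0,s^2)$ density, and define
$$
\mathcal K(x,x')=\int\frac{\phi_s(y-x)\phi_s(y-x')}{p(y)}\,dy .
$$
On $L^2\{\mathrm{law}(S)\}$, this is the kernel of the positive operator $f\mapsto\mathbb E[\mathbb E\{f(S)\mid Y\}\mid S]$. Denote its eigenvalues by $1=\omega_0\ge\omega_1\ge\cdots$.

As a function of $y$, $\mathbb E\{\phi_s(y-S)^2\mid\nu\}$ is a constant multiple of the $N(\nu,1-s^2/2)$ density. Taking $2t=(1-s^2/2)^{-1}-1$ in (S5), we get
$$
\sum_j\omega_j=\mathbb E\mathcal K(S,S)=C\int\mathbb E\{e^{-t(y-\nu)^2}\mid Y=y\}\,dy\le C. \tag{S6}
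$$

Next, choose $R=R(r,\eta)$ so large that
$$
\mathbb E\Big[1_{\{|\nu|>R\}}\int\frac{\phi(y-\nu)^2}{p(y)}dy\Big]=\int\mathbb E\{\phi(y-\nu)1_{\{|\nu|>R\}}\mid Y=y\}\,dy\le\frac12 .
$$
This is possible because the integrand on the right is at most $\phi(R/2)$ for $|y|\le R/2$, and is bounded by (S5) elsewhere.

Let $f\in L^2(p)$, and subtract a constant so that $\int_0^1f(y)\,dy=0$. Write $m(\nu)$ and $v(\nu)$ for the conditional mean and variance of $f(Y)$ given $\nu$. For $|\nu|\le R$,
$$
m(\nu)^2\le\int_0^1\{f(y)-m(\nu)\}^2dy\le Cv(\nu).
$$
For $|\nu|>R$, the Cauchy–Schwarz inequality gives $m(\nu)^2\le\mathbb Ef(Y)^2\int\phi(y-\nu)^2/p(y)\,dy$. Hence
$$
\mathbb Ef(Y)^2\le C\,\mathbb Ev(\nu)+\tfrac12\mathbb Ef(Y)^2 .
$$
Gebelein's inequality, applied given $\nu$, now yields $\mathbb E\,\mathrm{Var}\{f(Y)\mid S\}\ge s^2\,\mathbb Ev(\nu)\ge c\,\mathrm{Var}f(Y)$. Thus
$$
\omega_1\le1-c. \tag{S7}
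$$

*A permanent.* This step adapts the permanent bound of Han and Niles-Weed (2024). Let $l=d-k$, and let $S_1,\ldots,S_l$ be the entries of $r(\mu''+Z)$. They are independent, and the average of their laws is the law of $S$. For the measure $\hat P$ associated with $\mu''$,
$$
\int\Big(\frac{d\hat P}{dp^{\otimes l}}\Big)^2dp^{\otimes l}=\frac{\operatorname{per}[\mathcal K(S_i,S_j)]}{l!}=\frac1{l!}\,\mathbb E_\zeta\prod_{i=1}^l|\zeta(S_i)|^2 .
$$
Here $\zeta$ is a circular complex Gaussian process with covariance $\mathcal K$, and the last equality is Wick's formula.

Take expectations over the $S_i$ with $\zeta$ fixed. By the arithmetic–geometric mean inequality, the expected product is at most $\{\mathbb E_S|\zeta(S)|^2\}^l$. By the Karhunen–Loève expansion, $\mathbb E_S|\zeta(S)|^2$ has the law of $\sum_j\omega_j\mathcal E_j$, with independent standard exponential $\mathcal E_j$. Jensen's inequality, (S6) and (S7) give
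$$
e^{\Gamma(\mu'')}\le\frac{\mathbb E(\sum_j\omega_j\mathcal E_j)^l}{l!}=\sum_{l_0+l_1+\cdots=l}\ \prod_j\omega_j^{l_j}\le\prod_{j\ge1}(1-\omega_j)^{-1}\le C. \qquad\square
$$

### S2 Proof of Theorem 1

Let $M$ be a uniformly random permutation of $\mu$. Put $\hat\mu(t)=\mathbb E(M\mid M+Z=t)$ and $J^*=\mathbb E\|\hat\mu(M+Z)\|^2$. We first show that
$$
J^*\le J((1+\epsilon)\mu)+C. \tag{S8}
$$
Let $D^*(\gamma)=D(P_{\sqrt\gamma\mu}\|\phi^{\otimes d})$ and $D_1(\gamma)=d\,D(p_{\sqrt\gamma\mu}\|\phi)$. Their difference is
$$
\Delta(\gamma)=D(P_{\sqrt\gamma\mu}\|p_{\sqrt\gamma\mu}^{\otimes d})\ge0 .
$$
By the I–MMSE identity and (1),
$$
\frac\epsilon2J^*\le D^*(1+\epsilon)-D^*(1)\le D_1(1+\epsilon)-D_1(1)+\Delta(1+\epsilon)\le\frac\epsilon2\,\frac{J((1+\epsilon)\mu)}{(1+\epsilon)^2}+\Delta(1+\epsilon).
$$
Lemma 1, applied to $(1+\epsilon)\mu$ with $r=(1+\epsilon)^{-1/2}$, gives $\Delta(1+\epsilon)\le C+\eta J((1+\epsilon)\mu)$. A small enough $\eta$ proves (S8).

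Now let $\theta$ be uniform on the sphere and $\mathcal X=M\theta^T+E$. Write $\hat\theta=\hat w/\|\hat w\|$, $\alpha=\hat\theta^T\theta$ and $R=\mathbb E(1-\alpha^2)$. By invariance, $R$ is the risk at $\mu$ averaged over $\theta$.

The posterior density of $\theta$ is proportional to $\mathbb E_M\exp(M^T\mathcal X\theta)$. The spherical gradient of its logarithm is
$$
U=(I-\theta\theta^T)\mathcal X^T\hat\mu(\mathcal X\theta)=(I-\theta\theta^T)E^T\hat\mu(\mathcal X\theta).
$$
Given $\theta$, the matrix $E(I-\theta\theta^T)$ is independent of $\mathcal X\theta$. Therefore $\mathbb E\|U\|^2=(n-1)J^*$.

The tangent field $\alpha(\hat\theta-\alpha\theta)$ has divergence $1-n\alpha^2$ and squared length at most $1-\alpha^2$. Integration by parts on the sphere gives
$$
n-1-nR=\mathbb E\{\alpha(\hat\theta-\alpha\theta)^TU\}\le\{(n-1)J^*R\}^{1/2}.
$$
With $x=R/(n-1)$, this implies $J^*x\ge(1-nx)_+^2\ge1-2nx$. Hence $R\ge(n-1)/(J^*+2n)$, and (S8) completes the proof. $\square$

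The converse in Remark 1 follows from (S8) and $\mathbb E(M\mid\mathcal X,\theta)=\hat\mu(\mathcal X\theta)$.

### S3 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\Psi$ be the set of nondecreasing $\psi\in L^2(0,1)$ with $\|\psi\|\le1$. Then $\|\Pi f\|=\max_{\psi\in\Psi}\langle\psi,f\rangle$, and the normalized projection attains the maximum. By the rearrangement inequality, for $\psi\in\Psi$,
$$
\langle\psi,Q_r(t)\rangle=d^{1/2}\sup\mathbb E\{\psi(U)(rt_A+sN)\},
$$
where the supremum is over couplings of a uniform variable $U$ with $(A,N)$. This function of $t$ is therefore convex and $r$-Lipschitz. In the same way, $\langle\psi,q(\nu)\rangle$ is convex in $\nu$.

We claim that
$$
\max_{\psi\in\Psi}\langle\psi,q(r\nu)-q(r^2\nu)\rangle\ge(1-r)J(r^2\nu)^{1/2}. \tag{S9}
$$
Assume $\nu\ne0$. Let $Y=r^2\nu_A+N$ and $g(Y)=\mathbb E(r^2\nu_A\mid Y)$. The function $g$ is nondecreasing, since its derivative is a posterior variance. Let $U$ be the probability transform of $Y$, and define $\psi\in\Psi$ by $\psi(U)=g(Y)/\{\mathbb Eg(Y)^2\}^{1/2}$. This coupling is optimal for $q(r^2\nu)$ and admissible for $q(r\nu)$. The left side of (S9) is thus at least
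$$
d^{1/2}(r-r^2)\,\mathbb E\{\psi(U)\nu_A\}=(r^{-1}-1)J(r^2\nu)^{1/2},
$$
which proves the claim.

(i) Put $t=\nu+x$ and $t'=r\nu+x$, and define
$$
e_1=\|Q_r(t)-q(r\nu)\|,\quad e_2=\|Q_{r^2}(t)-q(r^2\nu)\|,\quad e_3=\|Q_r(t')-q(r^2\nu)\|.
$$
The subgradient inequality gives
$$
(1-r)\,b_0(t)^T\nu\ge\langle\psi_t,Q_r(t)-Q_r(t')\rangle+(1-r)\{H(t)-H(t')\}.
$$
By the choice of $\psi_t$ and (S9), the inner product is at least $(1-r)J(r^2\nu)^{1/2}-e_1-2e_2-e_3$. Since $t'=rt+(1-r)x$, convexity gives $H(t)-H(t')\ge(1-r)\{H(t)-H(x)\}$. The stated inequality therefore holds with
$$
\Xi(x)=(1-r)\{H(\nu+x)-H(x)\}-\frac{e_1+2e_2+e_3}{1-r},
$$
which is $C$-Lipschitz.

At $x=Z$, Lemma 1 and $H(r\nu)\le H(\nu)$ give $\mathbb Ee_i\le C+(1-r)^2H(\nu)/4$. Also $\mathbb EH(\nu+Z)\ge H(\nu)$ and $\mathbb EH(Z)\le2$. The terms in $H(\nu)$ cancel, so $\mathbb E\,\Xi(Z)\ge-C$.

(ii) Convexity and the Lipschitz bound follow from the representation above. The reflection $f\mapsto-f(1-\cdot)$ preserves $\Psi$ and $q(0)$, and maps $Q_r(t)$ to $Q_r(-t)$. Hence $V$ is even. Lemma 1 with $\mu=0$ gives $\mathbb EV(Z)\le C$.

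Let $B=\|\Pi\{q(r\nu)-q(0)\}\|$. Then
$$
\mathbb EV(\nu+Z)\ge B-\mathbb Ee_1+(1-r)H(\nu)\ge B-C .
$$
For $\psi\in\Psi$, the convex function $\alpha\mapsto\langle\psi,q(\alpha\nu)-q(0)\rangle$ vanishes at $0$ and, by reflection, is at most $B$ at both $r$ and $-r$. Its absolute value is therefore at most $B$ on $[-r,r]$. By (S9), $2B\ge(1-r)J(r^2\nu)^{1/2}$. $\square$

*Proof of Lemma 3.* The decomposition holds with $S_v=(Ev)^Tb(\mathcal Xv)-\operatorname{div}b(\mathcal Xv)$. The law of $\xi_v$ follows from the independence of $Ev$ and $E(I-vv^T)$.

Differentiating the Gaussian kernel gives $\operatorname{div}b(t)=(r/s)\,\mathbb E\{Z'^Tb_0(rt+sZ')\}$. Hence
$$
S_v=\mathbb E_{Z'}\big\{(Ev-rZ'/s)^T\,b_0(r\mathcal Xv+sZ')\big\}.
$$
The vector $Ev-rZ'/s$ is $N(0,s^{-2}I)$ and is independent of $r\mathcal Xv+sZ'$. This is the noise splitting of the coupled bootstrap (Oliveira et al., 2024). The expression in braces is thus conditionally centered normal with variance at most $s^{-2}$. Jensen's inequality gives the bound on $S_v$. $\square$

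### S4 Proof of Theorem 2

The functions $V$ and $\operatorname{div}b$ are symmetric and $b$ is equivariant, so the procedure is invariant. Put $\kappa^2=J(r^4\mu)\ge J_\epsilon\ge Kn$. Here $c$ and $C$ depend only on $(r,\delta)$, and $K$ is chosen last. Call $v\in\mathcal N$ *good* if $\sin\angle(v,\theta)\le\delta$. A good $v$ has $|v^T\theta|\ge r$.

*The pilot is good.* Let $m(\alpha)=\mathbb EV(\alpha\mu+Z)$, so that $\mathbb EV(\mathcal Xv)=m(v^T\theta)$. Some $v_0\in\mathcal N$ has $\alpha_0=v_0^T\theta\ge1-\delta^2/8$. Every $v$ that is not good has $|v^T\theta|\le1-\delta^2/2$. Since $m$ is even and convex, Lemma 2(ii) gives, for such $v$,
$$
m(\alpha_0)-m(v^T\theta)\ge\tfrac38\delta^2\{m(\alpha_0)-m(0)\}\ge c\kappa .
$$
By concentration of each $V(\mathcal Xv)$ and the definition of $\pi_v$,
$$
\mathbb P(\bar v\text{ is not good})\le C|\mathcal N|\,(e^{-c\kappa^2}+e^{-c\sqrt n\,\kappa}).
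$$

*The factor is large.* Let $v$ be good and $\alpha=v^T\theta$. Apply Lemma 2(i) with $\nu=r\alpha\mu$ and $x=rEv+sZ'$, and average over $Z'$. This gives
$$
|a_v|\ge r\alpha\,a_v\ge\kappa+\mathbb E_{Z'}\Xi(rEv+sZ').
$$
The last term is $C$-Lipschitz in $Ev$ and has mean at least $-C$. Hence $\mathbb P(|a_v|<r\kappa)\le e^{-c\kappa^2}$. By Lemma 3, also $\mathbb P\{\|\xi_v\|+|S_v|>(r-r^2)\kappa\}\le Ce^{-c\kappa^2}$.

Take a union bound over $\mathcal N$. For large $K$, outside an event of probability at most $e^{-c\kappa}\le\delta/\kappa^2$, the pilot is good, $|a_{\bar v}|\ge r\kappa$ and $\|\tilde w\|\ge r^2\kappa$. Consequently,
$$
\mathbb E\sin^2\angle(\tilde w,\theta)\le\frac{\mathbb E(\|\xi_{\bar v}\|+\delta|S_{\bar v}|)^2}{r^4\kappa^2}+\frac\delta{\kappa^2}. \tag{S10}
$$

*Selection barely inflates the noise.* By Lemma 3 and Jensen's inequality,
$$
\mathbb E\max_{v\in\mathcal N}S_v^2\le4s^{-2}\log(2^{1/2}|\mathcal N|)\le8(n-1)s^{-2}\log(10/\delta). \tag{S11}
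$$
For $\xi_{\bar v}$ a union bound would lose the constant, so we integrate by parts. Write $b_v=b(\mathcal Xv)$, so that $\|\xi_v\|^2=b_v^TE\xi_v$. Condition on $Ev$ and apply Gaussian integration by parts in $E(I-vv^T)$. This gives
$$
\mathbb E(\pi_v\|\xi_v\|^2)=(n-1)\,\mathbb E(\pi_v\|b_v\|^2)+\mathbb E\{b_v^T(\nabla_E\pi_v)\xi_v\}. \tag{S12}
$$
Since $V$ is 1-Lipschitz, $\|\nabla_E\pi_v\|_F\le2\delta(n-1)^{1/2}\pi_v$. Sum (S12) over $v$. The number $x^2=\mathbb E\|\xi_{\bar v}\|^2$ then satisfies $x^2\le n-1+2\delta(n-1)^{1/2}x$, so
$$
\mathbb E\|\xi_{\bar v}\|^2\le(1+2\delta)^2(n-1). \tag{S13}
$$

Combining (S10), (S11) and (S13), we obtain
$$
\mathcal R(\tilde w,\mu)\le\frac{n-1}{r^4\kappa^2}\Big[\big\{1+2\delta+\delta s^{-1}(8\log(10/\delta))^{1/2}\big\}^2+\delta\Big].
$$
Choose $\delta$ so that the bracket is at most $r^{-2}$. By (1), $r^6\kappa^2\ge J(r^7\mu)\ge J_\epsilon$, which proves (i).

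For (ii), take $a=a_{\bar v}$. We showed that $a^2\ge r^2\kappa^2\ge J_\epsilon$ with probability at least $1-1/J_\epsilon$. The bound on $\tilde w-a\theta$ follows from (S11) and (S13). Finally, $\tilde w_*=a\theta_*+e_*^Tb(T)$ with $\|b(T)\|\le1$. $\square$

### S5 Proof of Theorem 3

Let $d^{1/2}\hat\sigma$ be the smallest singular value of $\mathcal X$. Draw $\bar\sigma$ from the grid $\{e^{j/\sqrt d}:j\in\mathbb Z\}$ with probabilities proportional to $\exp\{-\delta d^{1/2}|\log(\bar\sigma/\hat\sigma)|\}$. Apply the procedure of Section 3 to $\mathcal X/\bar\sigma$, multiplying the divergence in (2) by $\hat\sigma^2/\bar\sigma^2$. Rescaling only shifts the logarithmic grid, so we take $\sigma=1$. Below, $C_0$ denotes an absolute constant.

*Accuracy of the scale.* The number $d^{1/2}\hat\sigma$ is at most $\|Ex\|$ for a fixed unit vector $x\perp\theta$. It is at least the smallest singular value of the $(d-1)\times n$ Gaussian matrix obtained by projecting out $\mu$. The latter exceeds $(d-1)^{1/2}-n^{1/2}-y$ with probability at least $1-e^{-y^2/2}$ (Davidson and Szarek, 2001). Together with the mean of an inverse Wishart matrix, this gives
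$$
\mathbb P(d^{1/2}|\hat\sigma-1|>n^{1/2}+1+y)\le2e^{-y^2/2},\qquad\mathbb E\hat\sigma^{-2}\le\frac{dn}{d-n-2}\le2n. \tag{S14}
$$
Put $\kappa^2=J(r^5\mu)$, $L=d^{1/2}|\log\bar\sigma|$ and $L_0=c_0\min(\kappa,d^{1/2})$, where $c_0=c_0(r,\delta)$ is small. Let $\Omega$ be the event that $L\le L_0$, $d^{1/2}|\hat\sigma-1|\le L_0$ and $\|E\|_{\rm op}\le2d^{1/2}$. Since $\kappa\le d$, for large $K$ we have $\mathbb P(\Omega^c)\le Ce^{-cL_0}\le\delta/\kappa^2$.

*The pilot and the factor.* On $\Omega$, we have $r\le\bar\sigma\le1/r$, and $\mathcal Xv/\bar\sigma$ is within $4c_0\kappa$ of $(v^T\theta)\mu/\bar\sigma+Ev$. The first two steps of Section S4 use the data through the Lipschitz functions $V$ and $\Xi$. For small $c_0$ they therefore still apply, with a further union bound over at most $2\kappa+1$ values of $\bar\sigma$. They show that the pilot is good and $|a|\ge r^2\kappa$, outside a further event of probability $\delta/\kappa^2$.

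*The component along the pilot.* The decomposition in Lemma 3 becomes
$$
\bar\sigma\tilde w=a\theta+\xi+(S+S')\bar v,\qquad S'=(1-\hat\sigma^2)\,\bar\sigma^{-1}\operatorname{div}b .
$$
Since $|\operatorname{div}b|\le d^{1/2}/s$, we have $|S'|\le C_0c_0\kappa/s$ on $\Omega$. By (S14), $\mathbb ES'^21_\Omega\le C_0n/s^2$.

For each fixed pair $(v,\bar\sigma)$ with $L\le L_0$, the proof of Lemma 3, with $Ev-rZ'/(s\bar\sigma)$ in place of $Ev-rZ'/s$, gives $\mathbb Ee^{s^2S^2/8}\le2^{1/2}$. Sum these bounds with weights $(1+L)^{-2}$, and use $\mathbb EL1_\Omega\le C_0(n^{1/2}+1/\delta)$. Jensen's inequality then yields
$$
\mathbb ES^21_\Omega\le C_0s^{-2}\{\log(2|\mathcal N|)+\mathbb E\,1_\Omega\log(1+L)\}\le C_0ns^{-2}\log(10/\delta).
$$
As in Section S4, $\|\bar\sigma\tilde w\|\ge r^3\kappa$ outside one more event of probability $\delta/\kappa^2$.

*The Gaussian component.* For pairs with $L\le L_0$, the logarithm of the joint selection probability has gradient of norm at most $4\delta(n-1)^{1/2}+2\delta/\hat\sigma$. Summing (S12) over these pairs, and using (S14) and the Cauchy–Schwarz inequality, gives
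$$
\mathbb E\|\xi\|^21_\Omega\le(1+C_0\delta)^2(n-1).
$$
For small $\delta$, the risk is therefore at most $(n-1)/(r^8\kappa^2)$. By (1), $r^8\kappa^2\ge J(r^9\mu)=J_\epsilon$. $\square$

### S6 Proofs of the corollaries

*Proof of Corollary 1.* Part (i) is immediate from Theorems 1 and 2. For (ii), choose $\epsilon'$ with $(1+\epsilon')^2\le(1-\epsilon')(1+\epsilon)$. Let $K=K(\epsilon')$ and $R=\mathcal R(\hat w,\mu)$. For small $R_0$, Theorem 1 and (1) give
$$
J((1+\epsilon')^2\mu)\ge(1+\epsilon')^2\{(n-1)/R-Kn\}\ge(n-1)/R\ge Kn .
$$
Apply Theorem 2, with $\epsilon'$, at $(1+\epsilon)\mu$. $\square$

*Proof of Corollary 2.* If $G_d$ is the empirical law of $\mu$, then $J(\mu)=\|\mu\|^2-d\,\mathrm{mmse}(G_d)$. Also $\mathrm{mmse}(G)=1-\int p'^2/p$, where $p=G*\phi$. This is weakly continuous in $G$ by generalized dominated convergence, because $p'^2/p\le\int(y-x)^2\phi(y-x)\,dG(x)$, which has integral one.

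Thus $J(t\mu)/d$ has a limit that is continuous at $t=1$. The first claim follows from Theorems 1 and 2, with $\epsilon\to0$ so slowly that $K(\epsilon)\le d^{1/2}$.

For the standard scores, $\mathcal X^T\mathcal X/d\to\beta\theta\theta^T+I$ in probability. Given $\mathcal X\theta$, the vector $(I-\theta\theta^T)\mathcal X^T\mathcal X\theta$ is centered normal with covariance $\|\mathcal X\theta\|^2(I-\theta\theta^T)$. The eigenvector equation then gives $d\sin^2\angle(\hat w,\theta)\to(1+\beta)\beta^{-2}\chi^2_{n-1}$ in distribution.

The ratio is $\rho^2\{1-\mathrm{mmse}(G)/\beta\}$. The second moment of $G$ is at most $\beta$, so $0\le\mathrm{mmse}(G)\le\beta/(1+\beta)$. The left equality holds only for a point mass. The right equality holds only when the variance is $\beta$ and the posterior mean is linear, that is, for $G=N(0,\beta)$. $\square$

*Proof of Corollary 3.* Let $t=(2h\log d)^{1/2}$. Up to constant factors,
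$$
J(\mu)\asymp d\,t^2\int\min\{d^{-\gamma}\phi(y-t),\ d^{-2\gamma}\phi(y-t)^2/\phi(y)\}\,dy .
$$
Substituting $y=x(2\log d)^{1/2}$ shows that $\log J(\mu)/\log d$ tends to
$$
1+\max_x\min\{-\gamma-(x-\sqrt h)^2,\ -2\gamma+2h-(x-2\sqrt h)^2\}=\omega .
$$
Since $\omega$ is continuous in $h$, Theorems 1 and 2 apply with $\epsilon\to0$ slowly. $\square$
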